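# A randomized method with nearly optimal gradient complexity for bound-constrained portfolio selection and the efficient frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for portfolio selection see the covariance matrix only through matrix–vector products. We determine, up to logarithmic factors, how many products are needed to compute $k$ long-only minimum-variance portfolios, each with its own bounds, to additive accuracy $\epsilon$. Asset variances are at most one, and all other computation is free. For $k\le c/\epsilon$, with $c$ a small constant, and for sufficiently many assets, the answer is $k^{2/3}\epsilon^{-1/3}$ for randomized methods and $k\epsilon^{-1/3}$ for deterministic methods. In the same model, the randomized complexity of the whole efficient frontier, to accuracy $\epsilon$ in risk and in return, is $\epsilon^{-2/3}$ up to logarithmic factors.

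**Mathematics Subject Classification.** 90C06, 90C20, 90C60, 65K05.

**Keywords.** Portfolio selection, efficient frontier, conjugate gradient, oracle complexity, randomization.

## 1. Introduction

Conjugate gradient (CG) methods suit large portfolio problems because they use the covariance matrix only to evaluate gradients. Diphofu, Kaelo and Tufa [7] apply a new CG method to the minimum-variance problem of Markowitz [13]. They compare methods by, among other things, their numbers of gradient evaluations, and they leave bounds on the asset proportions for future work.

With bounds, one portfolio is rarely enough. Different accounts have different bounds, and the trade-off between risk and return is no longer described by two fixed portfolios. We ask how many gradient evaluations any method needs for such a family of problems.

Let $\Delta=\{w\in\mathbb R^m:w\ge0,\ \sum_iw_i=1\}$, and let $V$ be a covariance matrix with $V_{ii}\le1$. Given closed convex sets $K_1,\dots,K_k\subseteq\Delta$ and $\epsilon\in(0,1)$, the task is to find

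$$w_j\in K_j\quad\text{with}\quad f(w_j)\le\min_{K_j}f+\epsilon\quad(j=1,\dots,k),\qquad f(w)=\tfrac12w^TVw.\tag{1}$$

The sets may impose minimum and maximum proportions and a target return. A method knows the sets, but learns about $V$ only through *products* $q\mapsto Vq=\nabla f(q)$, with $q\in\mathbb R^m$ chosen adaptively. Arithmetic is exact, and only products are counted. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\mathcal L=\ln(2mk/\epsilon)$.

For one portfolio, CG methods with bounds go back to Polyak [18]; see Schmelzer and Stoll [21] for a recent version. The usual CG estimates depend on the condition number, which may be infinite here. Nesterov's method [15] needs $\tilde O(\epsilon^{-1/2})$ products for every $V$.

The closest work concerns the problem $\min_{w\in\Delta}\|Bw\|$, given products with $B$ and $B^T$. For accuracy $\gamma$, Kornowski and Shamir [12] proved a deterministic lower bound of order $\gamma^{-2/3}$. Karmarkar, O'Carroll and Sidford [10, 11] matched it up to logarithms, by learning a low-rank model of the matrix during proximal steps. With $V=B^TB$ and $\epsilon=\gamma^2$, this corresponds to the order $\epsilon^{-1/3}$. We claim no novelty for that exponent when $k=1$.

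For a parametric family, about $\epsilon^{-1/2}$ parameter values suffice [8, 20]. Solving them separately gives the efficient frontier in $\tilde O(\epsilon^{-1})$ products by Nesterov's method, and in $\tilde O(\epsilon^{-5/6})$ products at the optimal rate for one portfolio. Block CG [16] shares work between linear systems. We know of no earlier result that determines how much work the problems in (1) can share.

We prove the following worst-case bounds, where $c>0$ is a small absolute constant. The lower bounds require small $\epsilon$, and $m$ above explicit polynomial thresholds.

| Task | Randomized | Deterministic |
|---|---|---|
| $k\le c/\epsilon$ portfolios with individual bounds | $\tilde\Theta(k^{2/3}\epsilon^{-1/3})$ | $\tilde\Theta(k\epsilon^{-1/3})$ |
| Whole efficient frontier | $\tilde\Theta(\epsilon^{-2/3})$ | $\Omega(\epsilon^{-2/3})$ and $\tilde O(\epsilon^{-5/6})$ |

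Thus, for portfolios with individual bounds, no deterministic use of blocks, warm starts or recycled directions saves more than logarithmic factors in the worst case. Random signs save a factor $k^{1/3}$, and this is best possible up to logarithms. A related gap between deterministic and randomized methods is known for finite sums [22].

Section 2 presents the method and Section 3 proves its complexity bound. Section 4 contains the lower bounds and the application to the frontier. Section 5 concludes.

## 2. The method

The method combines four known ideas:

- One product with a randomly signed sum of $k$ vectors gives unbiased estimates of all $k$ products, as in diagonal estimation [3] and simultaneous sources [9].
- Exact gradients are computed only at anchor points, which move as in accelerated methods with variance reduction [1, 2].
- The products build a low-rank model $P$ of $V$, which is treated implicitly, as in [10, 11].
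- The remaining part of the gradient enters through the multiplicative update of [5].

The last two ideas work together. The error of the multiplicative update is a sum of squares for each asset, and that sum is bounded by the growth of the diagonal of $P$.

Write $\|d\|_V^2=d^TVd$. Let $I_j$ be the set of coordinates that are positive at some point of $K_j$. For problem $j$, we use

$$D(u,v)=\sum_{i\in I_j}\Big(u_i\ln\frac{u_i}{v_i}-u_i+v_i\Big)\ge0,$$

where $v$ is positive on $I_j$ and need not sum to one. Set

$$\Lambda=1+\ln m,\qquad\tau=\min\{\tfrac12,(k\epsilon)^{1/3}\},\qquad A_s=(1-\tau)^{-s}.$$

Let $S$ be the least integer with $A_S\ge4\Lambda/\epsilon$, and put $A=A_S\le8\Lambda/\epsilon$. The line search uses

$$N=\lceil10kSA\rceil^4,\qquad\delta=N^{-4},\qquad\eta=(8\ln(2/\delta))^{-1/2},\qquad b=\lceil24\ln(2/\delta)\rceil.$$

Problem $j$ has an anchor $x_j\in K_j$ and a weight vector $v_j$. For a step length $h\ge0$, its trial point is

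$$z_j(h)=\arg\min_{z\in K_j}\{h\varphi_j(z)+D(z,v_j)\},\qquad\varphi_j(z)=\tau^{-1}z^TVx_j+\tfrac12(z-x_j)^TP(z-x_j).\tag{2}$$

Once $Vx_j$ is known, (2) needs no product. The minimizer is unique, and it is positive on $I_j$ because $t\ln t$ has slope $-\infty$ at zero. For a uniform random $\sigma\in\{\pm1\}^k$, define

$$q(h,\sigma)=h\sum_j\sigma_j(z_j(h)-x_j),\qquad\rho(h)^2=\mathbb E\|q(h,\sigma)\|_V^2=h^2\sum_j\|z_j(h)-x_j\|_V^2.$$

**Line search.** The steps of epoch $s$ are multiples of $h_0=\tau^2A_s/N$ and add up to $\tau^2A_s$. A value $h$ *passes* if the mean of $\|q(h,\sigma)\|_V^2$ over $b$ fresh sign vectors is at most $\eta^2/2$. The value $h_0$ passes without a test. If the remaining length $H$ of the epoch passes, we take $h=H$. Otherwise, bisection on the grid finds a passing $h$ for which $h+h_0$ has failed. At most $2+\log_2N$ tests are made.

**Algorithm 1.** A shared-gradient method for $k$ portfolios.

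1. Set $P=0$. For each $j$, choose $x_j\in K_j$ and let $v_j$ be the uniform distribution on $I_j$.
2. For $s=1,\dots,S$, do Steps 3–5.
3. Compute $Vx_1,\dots,Vx_k$ and set $H=\tau^2A_s$.
4. While $H>0$, take the following step.
   - Find $h$ by the line search. Set $z_j=z_j(h)$ and $H\leftarrow H-h$.
   - Draw a fresh $\sigma$. Set $q=q(h,\sigma)$ and $y=Vq-Pq$.
   - Set $\xi_j=\sigma_jy$ if $q^Ty\le1/4$, and $\xi_j=0$ otherwise.
   - Set $v_{j,i}\leftarrow z_{j,i}(1-\xi_{j,i})$ for all $j$ and $i\in I_j$.
   - If $q^Ty>0$, set $P\leftarrow P+yy^T/(q^Ty)$.
5. Set $x_j\leftarrow x_j+\tau(\bar z_j-x_j)$, where $\bar z_j$ is the $h$-weighted mean of the points $z_j$ of this epoch.
6. Return $x_1,\dots,x_k$.

## 3. Global convergence

We make two assumptions throughout.

**Assumption 3.1.** *The matrix $V$ is symmetric positive semidefinite, and $V_{ii}\le1$ for all $i$.*

**Assumption 3.2.** *Each $K_j$ is a nonempty closed convex subset of $\Delta$.*

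In particular, $\|d\|_V\le\|d\|_1$. We use two published inequalities for independent uniform signs.

- **(F1)** [19] If $M\succeq0$ and $b\ge24\ln(2/\delta)$, then the mean of $b$ independent copies of $\sigma^TM\sigma$ lies between $\frac12\operatorname{tr}M$ and $\frac32\operatorname{tr}M$ with probability at least $1-\delta$.
- **(F2)** [17] Vectors $d_j$ in a Euclidean space satisfy $\Pr(\|\sum_j\sigma_jd_j\|\ge t)\le2\exp\big(-t^2/(2\sum_j\|d_j\|^2)\big)$.

**Lemma 3.1.** *Algorithm 1 maintains $0\preceq P\preceq V$. For all $j$ and $i$, the sum of $\xi_{j,i}^2$ over all steps is at most $1/4$.*

*Proof.* For every $d$, the Cauchy–Schwarz inequality for $V-P$ gives $(d^Ty)^2\le(q^Ty)\,d^T(V-P)d$. Hence the update preserves $P\preceq V$, and $y=0$ whenever $q^Ty=0$.

If $\xi_j\ne0$ and $P^+$ is the updated matrix, then

$$\xi_{j,i}^2=y_i^2=(q^Ty)(P^+_{ii}-P_{ii})\le\tfrac14(P^+_{ii}-P_{ii}).$$

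These increments add up to at most $V_{ii}/4$. □

In particular, $|\xi_{j,i}|\le1/2$, so the weights stay positive. Call a step *regular* if $q^Ty\le1/4$ and either the step ends its epoch or $\rho(h)\ge\eta/4$.

**Lemma 3.2.** *The expected number of irregular steps is at most $1/(4kA)$.*

*Proof.* The entries of $V$ and $P$ lie in $[-1,1]$, so $\|\nabla\varphi_j\|_\infty\le\tau^{-1}+2\le2/\tau$ on $K_j$. Let $z=z_j(h)$ and $z'=z_j(h')$. Adding their optimality conditions, and using Pinsker's inequality and the convexity of $\varphi_j$, we get

$$\|z-z'\|_1^2\le(\ln z-\ln z')^T(z-z')\le(h'-h)\nabla\varphi_j(z')^T(z-z').$$

Thus $\|z-z'\|_1\le2|h-h'|/\tau$. For $h,h'\in[0,\tau^2A]$ with $|h-h'|\le h_0$, it follows that

$$|\rho(h)-\rho(h')|\le2\sqrt k\,(1+\tau A)h_0\le\frac{\sqrt kA^2}{2N}\le\frac\eta4.$$

The last inequality uses $2\sqrt kA^2\le\sqrt N$ and $1/\eta\le\sqrt N$. In particular, $\rho(h_0)\le\eta/4$.

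Suppose that every test in a step has the accuracy stated in (F1). Then a pass implies $\rho\le\eta$, and a failure implies $\rho>\eta/\sqrt3$. So the chosen $h$ satisfies $\rho(h)\le\eta$, and either $h=H$ or $\rho(h)\ge\eta/4$. When $\rho(h)\le\eta$, (F2) gives $q^Ty\le\|q\|_V^2\le1/4$ except with probability $\delta$.

Given the past, a step is therefore irregular with probability at most $(3+\log_2N)\delta$. There are at most $SN$ steps, and $SN(3+\log_2N)N^{-4}\le1/(4kA)$. □

**Lemma 3.3.** *Fix $j$, let $u$ minimize $f$ over $K_j$, and put $e(w)=f(w)-f(u)$. Then*

$$\mathbb E\Big[A\,e(x_j^{\rm final})+\tfrac14\sum_{\rm steps}h\|z_j-x_j\|_V^2\Big]\le\Lambda.\tag{3}$$

*Proof.* We drop the index $j$. The optimality condition in (2) gives

$$h\nabla\varphi(z)^T(z-u)\le D(u,v)-D(u,z)-D(z,v)\le D(u,v)-D(u,z).$$

Since $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, the new weights satisfy

$$D(u,v^+)-D(u,z)=-\sum_iu_i\ln(1-\xi_i)-\xi^Tz\le\xi^T(u-z)+\sum_iu_i\xi_i^2.$$

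Let $\psi(z)=\tau^{-2}f(x+\tau(z-x))$, so that $\nabla\psi(z)=\nabla\varphi(z)+(V-P)(z-x)$. Adding the two inequalities gives

$$h\nabla\psi(z)^T(z-u)\le D(u,v)-D(u,v^+)+\sum_iu_i\xi_i^2+\zeta,\tag{4}$$

where $\zeta=(h(V-P)(z-x)-\xi)^T(z-u)$.

The function $\psi$ is quadratic with Hessian $V$. Hence

$$\begin{aligned}\nabla\psi(z)^T(z-u)&=\psi(z)-\psi(u)+\tfrac12\|z-u\|_V^2\\&=\frac{e(x+\tau(z-x))-(1-\tau)e(x)}{\tau^2}+\frac{1-\tau}{2\tau}\|x-u\|_V^2+\tfrac12\|z-u\|_V^2.\end{aligned}$$

Because $\tau\le1/2$, the last two terms add up to at least $\frac14\|z-x\|_V^2$. By convexity of $e$, the sum of the left side of (4) over epoch $s$ is at least

$$A_se(x^+)-A_{s-1}e(x)+\tfrac14\sum h\|z-x\|_V^2,$$

where $x^+$ is the next anchor.

Now sum over the epochs. Initially $e(x)\le1/2$ and $D(u,v)\le\ln m$. By Lemma 3.1, the bracket in (3) is at most $\frac12+\ln m+\frac14+\sum\zeta$.

Condition on everything before the last sign vector of a step is drawn. Then $\mathbb E[\sigma_jy]=h(V-P)(z-x)$, so $\zeta$ has the same conditional mean as $\mathbf 1_{\{q^Ty>1/4\}}\sigma_jy^T(z-u)$. Moreover,

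$$|y^T(z-u)|\le\|q\|_1\|z-u\|_1\le4kh\le kA.$$

The number of steps is bounded, so Lemma 3.2 gives $\mathbb E\sum\zeta\le1/4$. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<p<1$. A randomized method solves (1) with probability at least $1-p$ using*

$$O\big((k+k^{2/3}\epsilon^{-1/3})\,\mathcal L^{7/2}\ln(2k/p)\big)$$

*products. A deterministic method solves (1) using $O(k\epsilon^{-1/3}\mathcal L^{7/2})$ products.*

*Proof.* By (3), each output of Algorithm 1 has expected error at most $\epsilon/4$.

The step lengths add up to $\tau^2\sum_sA_s\le\tau A$. The Cauchy–Schwarz inequality and (3) give

$$\mathbb E\sum_{\rm steps}\rho(h)\le\Big(\tau A\;\mathbb E\sum_{\rm steps}h\sum_j\|z_j-x_j\|_V^2\Big)^{1/2}\le2\sqrt{\tau Ak\Lambda}.$$

By Lemma 3.2, the expected number of steps is at most $S+1+8\eta^{-1}\sqrt{\tau Ak\Lambda}$. Each step uses $O(\mathcal L^2)$ products, the anchors use $kS$, and $S=O(\mathcal L/\tau)$. The expected total is therefore

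$$O\big((k/\tau+\sqrt{\tau k/\epsilon})\,\mathcal L^{7/2}\big)=O\big((k+k^{2/3}\epsilon^{-1/3})\,\mathcal L^{7/2}\big).$$

Stop a run at four times this bound and return the current anchors. By Markov's inequality, each fixed problem is then solved with probability at least $1/2$. Make $\lceil\log_2(k/p)\rceil$ independent runs and keep the best output for each problem. The comparison costs $k$ products per run. This proves the first claim.

For $k=1$, the signs cancel in every test and update, so one run is deterministic. Applying it to each set separately proves the second claim. □

## 4. Lower bounds and an application

### 4.1. Randomized methods

Let $W_n=G^TG$, where $G$ is an $(n+1)\times n$ standard Gaussian matrix. Braverman et al. [4] used the fact that adaptive products leave a Wishart Schur complement. We use it to limit the number of small eigenvalues that a method can find.

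**Lemma 4.1.** *Let $Q$ have $T\le n/2$ orthonormal columns, each chosen using the products of $W_n$ with the preceding columns. For every $\lambda>0$,*

$$\mathbb E\ln\det\big(I+\lambda(Q^TW_nQ)^{-1}\big)\le T\big(2\lambda/n+\sqrt{2\lambda/n}\big).\tag{5}$$

*Moreover, $\mathbb E\operatorname{tr}(W_n+\lambda I)^{-1}\le\sqrt{n/\lambda}$.*

*Proof.* Put $Y=(W_n+\lambda I)^{-1}$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}(W_nY)=\mathbb E\big[(n+1)\operatorname{tr}Y-\operatorname{tr}(W_nY)\operatorname{tr}Y-\operatorname{tr}(W_nY^2)\big].$$

Here $\operatorname{tr}(W_nY)=n-\lambda\operatorname{tr}Y$ and $\operatorname{tr}(W_nY^2)\le\operatorname{tr}Y$. So $n\ge\lambda\,\mathbb E(\operatorname{tr}Y)^2$, which proves the second claim.

By rotation invariance, in any fixed orthonormal basis,

$$W_{\nu+1}=\begin{pmatrix}a^2&a\xi^T\\a\xi&\xi\xi^T+W_\nu\end{pmatrix},\tag{6}$$

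where $a^2\sim\chi^2_{\nu+2}$, $\xi\sim N(0,I_\nu)$ and $W_\nu$ are independent. Let $F_\nu=\mathbb E\ln\det(I+\lambda W_\nu^{-1})$. Taking determinants in (6) and using $\mathbb Ea^{-2}=1/\nu$, we obtain

$$F_{\nu+1}-F_\nu=\mathbb E\ln\Big(1+\frac\lambda{a^2}\big(1+\xi^T(W_\nu+\lambda I)^{-1}\xi\big)\Big)\le\frac\lambda\nu+\sqrt{\frac\lambda\nu}.\tag{7}$$

A product with the first basis vector reveals only $a$ and $\xi$. Later products with orthogonal vectors amount to products with $W_\nu$. By induction, the Schur complement $W'$ of $Q^TW_nQ$ in $W_n$ has the law of $W_{n-T}$.

By the variational formula for Schur complements, the corresponding complement in $W_n+\lambda I$ is at least $W'+\lambda I$. Therefore

$$\det(I+\lambda W_n^{-1})\ge\det\big(I+\lambda(Q^TW_nQ)^{-1}\big)\det(I+\lambda W'^{-1}).$$

The left side of (5) is thus at most $F_n-F_{n-T}$. Now apply (7). □

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge4(k^2/\epsilon)^{1/3}$. In each case below, there are sets $K_j$ for which every method that solves (1) with probability at least $2/3$, for all $V$ satisfying Assumption 3.1, needs $\Omega(k^{2/3}\epsilon^{-1/3})$ products in the worst case.*

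*(a) $k\le c/\epsilon$, and the sets are given by minimum and maximum proportions.*

*(b) $k\le c\epsilon^{-1/2}$, and $K_j=\{w\in\Delta:r^Tw\ge R_j\}$ for one vector $r$ with least entry $0$ and greatest entry $1/2$. Here the bound holds even if each output may miss its target $R_j$ by $\epsilon$.*

*Proof.* **The instance.** Set

$$n=\lceil(k^2/\epsilon)^{1/3}\rceil,\qquad\beta=10n/\sqrt k,\qquad\kappa=\frac1{8n\beta^2}=\frac k{800n^3}.$$

For small $c$, the ratio $k/n$ is small and $n$ is large. Write a portfolio as $w=(a,p,p')$, with $a\in\mathbb R^k$ and $p,p'\in\mathbb R^{n-k}$. Any further assets are copies of the last one. With $W=G^TG$ as above, define

$$z(w)=(a,\beta(p-p')),\qquad w^TVw=\kappa\|Gz(w)\|^2+\tfrac14g(w).$$

In case (a), let $g=0$ and $s_j=1/2$, and let $K_j$ fix $a=s_je_j$.

In case (b), let $t_i=i/(2k)$ and $s_j=1/(2-t_j^4)\in[1/2,16/31]$. Put

$$r^Tw=\sum_ia_it_i,\qquad R_j=s_jt_j,\qquad g(w)=\Big(\sum_ia_i(1+t_i^2)\Big)^2+\Big(\sum_i(p_i+p_i')\Big)^2.$$

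In both cases, a product with $V$ can be computed from one product with $W$. Assumption 3.1 holds if all columns of $G$ have norm at most $2\sqrt n$. For large $n$, this has probability at least $5/6$.

Let $g_j$ be the value of $g$ at the portfolios with $a=s_je_j$, and let $s=\sum_ia_i$. We claim that every permitted output for problem $j$ satisfies

$$g(w)-g_j\ge\frac{s-a_j}{4k^2}+(s-s_j)^2-2\epsilon.\tag{8}$$

This is trivial in case (a). In case (b), put $X=\sum_ia_i(1+t_i^2)$ and $X_j=s_j(1+t_j^2)\in[1/2,1]$. The condition $r^Tw\ge R_j-\epsilon$ gives

$$X-X_j\ge\sum_ia_i(t_i-t_j)^2+(1-t_j^2)(s-s_j)-\epsilon.$$

Since $g=X^2+(1-s)^2$ on $\Delta$, we also have

$$g(w)-g_j\ge2X_j(X-X_j)-2(1-s_j)(s-s_j)+(s-s_j)^2.$$

The terms linear in $s-s_j$ cancel, because $X_j(1-t_j^2)=1-s_j$. This proves (8).

**What a solution must contain.** Let $b_1,\dots,b_k$ be the first columns of $G$, and let $H$ consist of the others. Let $x_j$ minimize $\|b_j+Hx\|$. The Gaussian regression formulas give

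$$\mathbb E\|b_j+Hx_j\|^2=k+1,\qquad\mathbb E\|x_j\|^2=\mathbb E\operatorname{tr}(H^TH)^{-1}=(n-k)/k.$$

Hence $\|b_j+Hx_j\|^2/(2k)+k\|x_j\|_1^2/n^2$ has mean at most $2$. With probability at least $5/6$, its average over $j$ is at most $12$. In that event, some $k'\ge k/2$ indices are *good*, meaning that

$$\|b_j+Hx_j\|^2\le48k,\qquad\|x_j\|_1\le\beta/2.$$

For good $j$, some $w\in K_j$ has $z(w)=s_j(e_j,x_j)$. Indeed, the required weight in $(p,p')$ is at most $s_j/2\le1-s_j$, and the surplus can be split equally between $p_1$ and $p_1'$. Thus $2\min_{K_j}f\le g_j/4+\epsilon$.

By (8), a successful output $w_j$ then satisfies

$$\kappa\|Gz(w_j)\|^2\le4\epsilon,\qquad s-a_j\le64k^2\epsilon,\qquad|s-s_j|\le4\sqrt\epsilon.$$

Let $z_j=z(w_j)/s_j$, and let $J$ select the first $k$ coordinates. For $c\le1/64$ and an absolute constant $C_1$, we obtain

$$z_j^TWz_j\le C_1k,\qquad\|Jz_j-e_j\|\le1/4.\tag{9}$$

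In case (a), the second inequality holds because $Jz_j=e_j$.

**Counting small eigenvalues.** Put $\lambda=(3072C_1k)^2/n$ and $M=J(W+\lambda I)^{-1}J^T$. By symmetry and Lemma 4.1, $\operatorname{tr}M\le12k/\sqrt{\lambda n}$ with probability at least $11/12$. All the events above, together with success of the method, hold with probability at least $\frac23\cdot\frac56-\frac16-\frac1{12}>\frac14$.

On this event, let $Z$ have the good $z_j$ as its columns. Each of the following conditions on $\alpha\in\mathbb R^{k'}$ holds on a subspace of codimension at most $k'/4$:

- $\|JZ\alpha\|\ge\|\alpha\|/2$, because the matrix with columns $Jz_j-e_j$ has squared Frobenius norm at most $k'/16$;
- $\alpha^TZ^TWZ\alpha\le4C_1k\|\alpha\|^2$, by the trace bound from (9);
- $JZ\alpha$ is orthogonal to the eigenvectors of $M$ with eigenvalue above $4\operatorname{tr}M/k'$.

Their intersection has dimension at least $k/8$. On it, $z=Z\alpha$ satisfies

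$$z^T(W+\lambda I)z\ge(Jz)^TM^{-1}Jz\ge\frac{\sqrt{\lambda n}}{384}\|\alpha\|^2\ge2z^TWz.$$

So $z^TWz\le\lambda\|z\|^2$ on a subspace of the span of the outputs, of dimension at least $k/8$.

Suppose that the method makes $T$ products. Append the $k$ vectors $z_j$ as further queries, orthonormalize, and pad to obtain $Q$ with $T+k$ columns. If $T+k\le n/2$, then (5), averaged over the random choices of the method, gives

$$\frac14\cdot\frac k8\ln2\le(T+k)\big(2\lambda/n+\sqrt{2\lambda/n}\big)\le C_2(T+k)\frac kn$$

for an absolute constant $C_2$. In either case, $T+k=\Omega(n)$. Since $k/n$ is small, $T=\Omega(n)$. □

### 4.2. Deterministic methods

We give each portfolio its own hidden chain, as in the resisting oracles of [14]. If the chains were uncorrelated, one product could advance all of them. The next lemma chooses correlations that prevent this. Its determinant argument is of the kind used in online row sampling [6].

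**Lemma 4.2.** *Let $J$ be a set of at most $k$ indices, and put $\gamma=\log_2(4k)$ and $L=4\gamma+4$. Vectors $\phi_1,\phi_2,\dots\in\mathbb R^J$ arrive one at a time. There is a rule that reveals some indices after each arrival, and reveals all remaining indices when told to close. On being revealed, an index $e$ receives a vector $\pi_e\in\mathbb R^J$. The following properties hold.*

*(i) $\pi_e(e)=1$, and $\pi_e$ is supported on the indices revealed so far.*

*(ii) $\pi_e$ is orthogonal to all vectors that have arrived, except possibly the one in response to which $e$ is revealed.*

*(iii) The load $\sum_e\pi_e(i)^2$ of every index $i$ is at most $L$.*

*(iv) The first $t$ arrivals reveal at most $2\gamma t$ indices.*

*Proof.* We maintain the revealed set $R$ and a subspace $Z$ that contains the vectors received. Initially $R=\emptyset$ and $Z=\{0\}$. Writing $z_R$ for the restriction of $z$ to $R$, we keep the invariant

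$$|z(e)|\le\|z_R\|\qquad(z\in Z,\ e\notin R).\tag{10}$$

**Revealing a batch.** For fixed $Z$, (10) survives any enlargement of $R$. Reveal the indices of a batch one at a time. When $e$ is next, (10) provides $\lambda\in\{z_R:z\in Z\}$ with $\|\lambda\|\le1$ and $z(e)=\lambda^Tz_R$ for all $z\in Z$. Let $\pi_e$ equal $1$ at $e$, $-\lambda$ on $R$, and zero elsewhere. Then $\pi_e\perp Z$ and $\|\pi_e\|^2\le2$.

Earlier vectors of the same batch are supported on $R$ and orthogonal to $Z$, so they are orthogonal to $\pi_e$. Hence a batch adds at most $2$ to each load. The sum of all loads is at most $2|R|$.

**Enlarging $Z$.** Let $U$ be an orthonormal basis matrix of $Z$, and put $p(Z,R)=\det(U_R^TU_R)\le1$. When $p>0$, adding $e$ to $R$ multiplies $p$ by $1+\max_{0\ne z\in Z}z(e)^2/\|z_R\|^2$.

Suppose that (10) holds, and adjoin a unit vector $\psi\perp Z$ to obtain $Z'$. If $R=J$, nothing is needed. Otherwise, let $r\in\psi+Z$ minimize $\|r_R\|$, and choose $e\notin R$ with $|r(e)|$ largest. Since $\|r\|\ge1$, (10) gives

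$$\frac{p(Z',R\cup\{e\})}{p(Z,R\cup\{e\})}=\min_{z\in Z}\big(\|r_R\|^2+\|z_R\|^2+(r(e)-z(e))^2\big)\ge\|r_R\|^2+\frac{r(e)^2}2\ge\frac1{2k}.$$

Add $e$, and then add indices that violate (10) for $Z'$ until none remains. Each of these at least doubles $p$. So $2^{-|R|}p$ falls by at most a factor $4k$ per added dimension. It starts at one, and therefore

$$|R|\le\gamma\dim Z.\tag{11}$$

**The rule.** When $\phi_t$ arrives, adjoin to $Z$ both $\phi_t$ and the unit vectors of all indices with load above $4\gamma$. Determine the new $R$ as above, one dimension at a time. Reveal the new indices as one batch, using the *old* subspace $Z$. To close, reveal all remaining indices as one batch, using the current $Z$.

Properties (i) and (ii) follow. After its load first exceeds $4\gamma$, an index takes part in at most one more batch, since its unit vector then lies in $Z$. This proves (iii). At most $|R|/(2\gamma)$ loads exceed $4\gamma$, so (11) gives $|R|\le\gamma t+|R|/2$. This proves (iv). □

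**Theorem 4.2.** *Let $\epsilon$ be below a small absolute constant, let $k\le1/\epsilon$, and let $m\ge48k^2\epsilon^{-4/3}$. There are sets $K_j$, given by minimum and maximum proportions, for which every deterministic method that solves (1) under Assumption 3.1 needs $\Omega\big(k\epsilon^{-1/3}/\ln^4(1/\epsilon)\big)$ products in the worst case.*

*Proof.* Put $n=\lfloor\epsilon^{-1/3}\rfloor-1$, $\theta=2/(n+1)$ and $M=48kn^4$. Form $k$ disjoint groups of $M$ assets. Let $K_j$ consist of the portfolios supported in group $j$ with proportion at least $\theta$ in its first asset. We may assume that the method makes $T$ products, with $1\le T\le kn$.

**Chains.** Each group receives orthonormal *nodes* $v_0,v_1,\dots\in\mathbb R^M$, where $v_0$ is the first unit vector. A new node is chosen orthogonal to the earlier nodes and to the restrictions of all queries and outputs seen so far. These will span at most $2T+n+3\le6kn$ dimensions. So some unit coordinate vector has squared projection at most $6kn/M$ on their span. Normalizing its orthogonal part gives a node with

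$$\|v_l-e_{i_l}\|^2\le12kn/M\le\theta^2/(4n).\tag{12}$$

*Edge* $l$ of the group is the linear functional $w\mapsto(v_{l-1}-v_l)^Tw$. Write $\phi(w)$ for the vector of all edge values.

At any time, each group has one *hidden* edge, for which $v_{l-1}$ is chosen and $v_l$ is not. Revealing the edge means choosing $v_l$. The value of a hidden edge at a query $q$ is already determined, and equals $v_{l-1}^Tq$. The next hidden edge vanishes at all queries made before it was created, including the current one.

**The oracle.** A *mask* is an instance of Lemma 4.2 whose indices are edges, at most one from each group. Mask $0$ holds the $k$ first edges and stays open until the end. Let $\nu(t)$ be the exponent of $2$ in $t$, and call it the *rank* of mask $t\ge1$. On receiving query $q_t$, the oracle does the following.

1. It passes the relevant entries of $\phi(q_t)$ to every open mask and reveals the edges selected.
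2. It closes every mask $s\ge1$ with $s+2^{\nu(s)}=t$.
3. It forms mask $t$ from the newly created hidden edges.

After the method has produced its outputs, close all masks. Extend every chain to at least $n$ edges, with $\pi_e$ the unit vector at $e$ for each added edge. Define

$$w^TVw=\frac1{4L}\sum_e\big(\pi_e^T\phi(w)\big)^2.\tag{13}$$

If $e$ is revealed after time $t$, then $\pi_e^T\phi(q_t)=0$. This follows from (ii), or from the fact that the edges of a later mask vanish at $q_t$. By (i), the other terms of (13) involve only nodes chosen by time $t$. So the oracle can return $Vq_t$ at time $t$, and all its answers agree with the final matrix.

**Few edges are revealed.** At most one mask of each rank is open at any time. Thus at most $2+\log_2T$ masks receive each query. By (iv), Step 1 reveals at most $2\gamma T(2+\log_2T)$ edges in all.

Step 2 moves a group to a mask of higher rank. So each Step 1 reveal in a group is followed by at most $\log_2T$ consecutive Step 2 reveals in that group. When the method stops, the hidden edge of some group $j$ therefore has an index

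$$l\le1+2\gamma T(2+\log_2T)^2/k.\tag{14}$$

**The error.** Each $\pi_e$ meets at most one edge of any group, and every load lies in $[1,L]$. For $w$ supported in one group, (13) gives

$$\frac{\|\phi(w)\|^2}{4L}\le w^TVw\le\frac{\|\phi(w)\|^2}4\le\|w\|^2.$$

In particular, Assumption 3.1 holds.

Let $c_a=\theta(1-a/n)$ for $0\le a<n$. These numbers sum to one, so $w^*=\sum_ac_ae_{i_a}$ belongs to $K_j$. The vector $\sum_ac_av_a$ has value $\theta/n$ on $n$ edges and zero on the others. By (12), $\|\phi(w^*)\|\le2\theta/\sqrt n$, and hence $2f(w^*)\le\theta^2/n$.

The output $w_j$ is orthogonal to $v_l$, so its first $l$ edge values sum to at least $\theta$. Hence $2f(w_j)\ge\theta^2/(4Ll)$. If $l\le n/(8L)$, its error is at least $\theta^2/(2n)\ge2\epsilon$. A correct method therefore has $l>n/(8L)$. For small $\epsilon$ we have $n\ge16L$, and (14) gives the claim. □

### 4.3. Application in portfolio selection

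Let $K=\{w\in\Delta:\underline w\le w\le\overline w\}$ be nonempty, and let $r$ be the known vector of expected returns. We assume that $r^Tw$ is not constant on $K$, and normalize its range to $[0,1]$. The efficient frontier is described by

$$\Phi(t)=\min\{f(w):w\in K,\ r^Tw\ge t\},\qquad0\le t\le1.$$

This function is convex and nondecreasing, with values in $[0,1/2]$. An *$\epsilon$-frontier* is a map $t\mapsto w(t)\in K$, available without further products, such that

$$r^Tw(t)\ge t-\epsilon,\qquad f(w(t))\le\Phi(t)+\epsilon\qquad(0\le t\le1).$$

**Theorem 4.3.** *Under Assumption 3.1, an $\epsilon$-frontier can be computed with probability at least $2/3$ using $\tilde O(\epsilon^{-2/3})$ products, and deterministically using $\tilde O(\epsilon^{-5/6})$ products. For small $\epsilon$ and $m\ge4\epsilon^{-2/3}$, every method with success probability at least $2/3$ needs $\Omega(\epsilon^{-2/3})$ products in the worst case, even when $K=\Delta$.*

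*Proof.* The lower bound is Theorem 4.1(b) with $k=\lfloor c\epsilon^{-1/2}\rfloor$.

For the upper bounds, we use interval bisection as in [20]. Let $B=\lceil\log_2(1/\epsilon)\rceil$, and start with the intervals $J_i=[1-2^{1-i},1-2^{-i}]$ for $1\le i\le B$. Solve the problems at their endpoints to accuracy $\epsilon/8$. Define the *gap* of an interval $[a,b]$ as

$$\tfrac12(\Phi(a)+\Phi(b))-\Phi(\tfrac{a+b}2).$$

In each round, solve the problems at the midpoints of all active intervals together, to accuracy $\epsilon/8$. Evaluating $f$ at the solutions estimates each gap within $\epsilon/8$. Split an interval if its estimated gap exceeds $\epsilon/4$, and retire it otherwise.

By convexity, the slopes of $\Phi$ on $J_i$ lie in $[0,2^{i-1}]$. The gap of an interval is one quarter of its length times the difference of the chord slopes on its two halves. So the gaps at depth $d$ inside $J_i$ add up to at most $2^{-d}/8$.

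Only intervals with true gap above $\epsilon/8$ are split. Their number at depth $d$ inside $J_i$ is at most $\min\{2^d,2^{-d}/\epsilon\}\le\epsilon^{-1/2}$, and it is zero at depth $B$. We therefore make at most $B+2$ calls to Theorem 3.1, each with $k=O(B\epsilon^{-1/2})$. Take $p=1/(3B+6)$, and stop if these limits are exceeded. This gives both product counts.

A retired interval has gap at most $3\epsilon/8$. By convexity, its chord exceeds $\Phi$ by at most $6\epsilon/8$. Linear interpolation of its endpoint portfolios therefore meets each target, with risk error at most $7\epsilon/8$. For $t>1-2^{-B}$, use the last portfolio. □

## 5. Conclusion and future work

We have determined, up to logarithmic factors, the number of gradient evaluations needed for $k\le c/\epsilon$ long-only portfolios with individual bounds, when there are sufficiently many assets. In the worst case, deterministic methods must pay for each portfolio separately, whereas random signs reduce the factor $k$ to $k^{2/3}$. The whole efficient frontier has randomized complexity $\tilde\Theta(\epsilon^{-2/3})$.

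These results count products, not running time, and they improve on reading the matrix only when $m$ exceeds the stated counts. Unlike a CG recurrence, Algorithm 1 stores a low-rank matrix and solves the convex subproblems (2) exactly. We have not tested it numerically. It remains open whether the same counts are possible with little memory and cheap subproblems. The deterministic exponent for the frontier, which lies between $2/3$ and $5/6$, is also open.
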